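# The critical dimension of hard-thresholding K-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** HT $K$-means clusters data under an $\ell_0$ penalty on the variables. Raymaekers and Zamar proved its consistency in fixed dimension $p$ and conjectured an extension to diverging $p$. We determine how fast $p$ may grow when independent noise variables are added to an arbitrary signal with finite second moment. For continuous sub-Gaussian noise the critical dimension is $e^{\alpha_c n}$, where $\alpha_c$ solves a relative entropy problem. For heavier tails it is given explicitly by the tail function. Below the critical dimension, almost surely no noise variable is selected for large $n$. Above it, the estimated centers are inconsistent. For $p\asymp n^\kappa$, a finite noise moment of order $2+2\kappa$ is necessary and sufficient.

## 1 Introduction

The $K$-means method summarizes observations $x_1,\dots,x_n\in\mathbb R^p$ by the $K$ centers with the smallest within-cluster sum of squares. Pollard (1981) proved its strong consistency. Since uninformative variables can hide the clusters, sparse versions were introduced by Witten and Tibshirani (2010) and Sun et al. (2012), among others. Raymaekers and Zamar (2022) compared four penalties on the centers and recommended the $\ell_0$ penalty, calling the result HT $K$-means. Theorems 1–3 of their 2020 preprint give strong consistency and variable selection for fixed $p$ and fixed penalty $\lambda$. The case of diverging $p$ is stated there as a conjecture.

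Sufficient conditions in growing dimension are known for related methods. Sun et al. (2012) treat the adaptive group lasso. Levrard (2018) treats weighted group lasso penalties for bounded variables with $\log p=o(n)$, and uses a margin condition for the convergence of the centers. Kim and Lim (2025) reach $\log p=o(n)$ for sparse $K$-means, again with bounded variables. Chang et al. (2018) and Zhao et al. (2026) prove selection consistency of other thresholding procedures in mixture models with a sufficiently strong signal. To our knowledge, the dimension at which HT $K$-means stops being consistent has not been identified for any noise distribution.

We prove the conjecture for HT $K$-means with i.i.d. noise variables and locate this dimension, including its leading constant. No mixture model, boundedness or margin condition is imposed on the signal. For light-tailed noise, consistency extends beyond $\log p=o(n)$ to exponentially large $p$.

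Section 2 defines the method and the critical constants. Section 3 states the results and Section 4 gives examples. All proofs, with the sources of their ideas, are in the Supplementary material.

## 2 Methodology

### 2.1 HT K-means

Fix $K\ge2$ and $\lambda>0$. A set of centers $A$ *selects* a variable if some center is nonzero in that variable, and $\mathcal P_0(A)$ counts the selected variables. Let $A_n$ be any global minimizer of
$$W_n(A)=\frac1n\sum_{i=1}^n\min_{a\in A}\|x_i-a\|^2+\lambda\mathcal P_0(A)$$
over sets of at most $K$ points. Each observation is assigned to a nearest center, and unused centers are discarded. As in the theory of Raymaekers and Zamar, the sample is not rescaled.

For a real random variable $X$ and a label $L\in\{1,\dots,K\}$ on the same probability space, put
$$B(X)=\mathbb E\big[\mathbb E(X\mid L)^2\big].$$
For fixed $L$, $\sqrt B$ is a seminorm bounded by the $L^2$ norm. For a labeled sample, $B_j$ denotes this quantity for variable $j$ of a uniformly drawn observation. Optimizing the centers for fixed labels gives
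$$W_n(A_n)=\frac1n\sum_i\|x_i\|^2-G_n,\qquad G_n=\max_{\text{labelings}}\ \sum_{j=1}^p(B_j-\lambda)_+ .$$
On each variable selected by $A_n$, the centers are the cluster means and $B_j\ge\lambda$.

Write $g_A(x)=\max_{a\in A}(2\langle x,a\rangle-\|a\|^2)$, so that $G_n=\max_A\{n^{-1}\sum_i g_A(x_i)-\lambda\mathcal P_0(A)\}$. Two facts let us pass between labels and centers for a random vector $X$. If $A$ consists of the conditional means of $X$ given $L$, then $\mathbb Eg_A(X)\ge\sum_jB(X_j)$. If $L$ is the nearest-center label of $A$, the reverse inequality holds.

### 2.2 Noise variables and critical constants

Let $Y_1,Y_2,\dots$ be i.i.d. with law $F$ on $\mathbb R^s$. Independently, let $(Z_{ij})_{i,j\ge1}$ be i.i.d. copies of a real variable $Z$ with law $\gamma$. We observe
$$x_i=(Y_i,Z_{i1},\dots,Z_{iq}),\qquad i\le n,$$
where $q=q_n\ge1$ is nondecreasing and $p=s+q$. For $Y\sim F$ with coordinates $Y^l$, the optimal population gain from the signal alone is
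$$V=\sup_L\sum_{l=1}^s\big(B(Y^l)-\lambda\big)_+ .$$

When $q$ is large, some noise columns have an atypical joint empirical distribution. The next definition records what such columns gain and how rare they are.

**Definition 1 (Configuration).** A configuration of size $m\ge0$ is a random vector $(Y,U_1,\dots,U_m,L)$ with $Y\sim F$, square integrable $U_j$, and $L\in\{1,\dots,K\}$. Its *gain* and *rate* are
$$G=\sum_{l}\big(B(Y^l)-\lambda\big)_++\sum_{j=1}^m\big(B(U_j)-\lambda\big),\qquad R=\max_{\emptyset\ne T\subseteq\{1,\dots,m\}}\frac{D_T}{|T|},$$
where $D_T=\mathrm{KL}\big(\mathrm{law}(Y,U_T)\,\|\,F\otimes\gamma^{T}\big)$, and $R=0$ if $m=0$. The configuration is *null* if $R=0$, that is, if $(Y,U)\sim F\otimes\gamma^m$.

With $\inf\emptyset=\infty$, the constant for light tails and the associated value function are
$$\alpha_c=\inf\{R:\ G>V\},\qquad \Psi(\alpha)=\sup\{G:\ R\le\alpha\}.$$

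With heavy tails, one center can be spent on an outlying observation, which pays part of the penalty. Let $V'_m$ be the supremum of $G+\lambda m$ over null configurations of size $m$ that use at most $K-1$ labels. The constant for heavy tails is
$$u_c=\lambda-\sup_{m\ge1}\frac{(V'_m-V)_+}{m}.$$

## 3 Consistency and variable selection

We use the following conditions. The first two are assumed throughout.

a) $\mathbb E\|Y\|^2<\infty$.

b) $\mathbb EZ=0$ and $\mathbb EZ^2=1$.

c) For each $m\ge1$, the supremum of $G$ over null configurations of size $m$ is less than $V$.

Condition c) says that in each fixed dimension, using a noise variable is strictly suboptimal for the population. This is the premise of the fixed-$p$ selection theorem of Raymaekers and Zamar.

Bessel's inequality, applied to each indicator $1\{L=k\}$, gives
$$\sum_j B(U_j)\le K\quad\text{for every null configuration.}\tag{1}$$
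Hence $V'_m\le V+K$. Condition c) gives $V'_m-V<\lambda m$ for each $m$, so it implies $0<u_c\le\lambda$. For $K=2$ we have $V'_m\le V$ and $u_c=\lambda$.

We say that the **oracle property** holds if almost surely, for all large $n$, $A_n$ selects no noise variable. Then $A_n$ is an HT $K$-means solution for $Y_1,\dots,Y_n$ alone, padded with zeros. We say that the method **breaks down** if $\liminf G_n>V$ almost surely.

**Proposition 1.** *The following statements hold almost surely.*

1. *Under the oracle property, $G_n\to V$. If moreover no set of fewer than $K$ centers is optimal for $F$, then the Hausdorff distance from $A_n$ to the collection of optimal sets for $F$, padded with zeros, tends to zero.*
2. *In all cases $\max_{a\in A_n}\|a_{\rm noise}\|^2\ge G_n-V-o(1)$, where $a_{\rm noise}$ denotes the last $q$ coordinates. Under breakdown, both the optimal value and the centers are therefore inconsistent.*

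Our main result concerns light tails.

**Theorem 1.** *Suppose that $\mathbb Ee^{tZ}\le e^{vt^2/2}$ for some $v$ and all $t$, and that $\gamma$ has no atom at the infimum or supremum of its support.*

1. *If $\limsup n^{-1}\log p<\alpha_c$, the oracle property holds.*
2. *If $\liminf n^{-1}\log p>\alpha_c$, the method breaks down.*
3. *If $n^{-1}\log p\to\alpha\in(0,\infty)$ and the monotone function $\Psi$ is continuous at $\alpha$, then $G_n\to\Psi(\alpha)$ almost surely.*
4. *We have $\alpha_c>0$ if and only if c) holds.*

For heavier tails the transition occurs at a subexponential dimension.

**Theorem 2.** *Assume c). Suppose that $H(x)=-\log P(Z^2>x)$ is regularly varying with index $\rho\in[0,1)$. The oracle property holds if*
$$\limsup\frac{\log(np)}{H(u_cn)}<1,$$
*and the method breaks down if the lower limit of this ratio exceeds $1$.*

This covers power, lognormal, exponential and Weibull tails of shape less than 2. For polynomially growing $p$, no regularity of the tail is needed.

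**Theorem 3.** *Assume c), and let $q_n\asymp n^\kappa$ with $\kappa\ge0$. The oracle property holds if and only if $\mathbb E|Z|^{2+2\kappa}<\infty$. If this moment is infinite, then $\limsup G_n=\infty$ almost surely.*

The case $\kappa=0$ recovers the fixed-dimensional selection theorem, strengthened from convergence in probability to an almost sure statement.

For Gaussian noise, the $2^m-1$ entropy constraints in the rate reduce to one.

**Proposition 2.** *Let $\gamma=N(0,1)$ and $D=D_{\{1,\dots,m\}}$. Then*
$$\alpha_c=\inf\{D/m:\ G>V\}\le\lambda/2 .$$
*The infimum may be restricted to configurations in which $U$ given $Y=y$ has $\gamma^m$-density proportional to $e^{t g_A(y,\cdot)}$ and $L$ is the nearest-center label, for some $t\ge0$ and some set $A$ of at most $K$ centers.*

*If $\sigma>1$ is such that $\sum_l(B(Y^l)-\lambda)_++\sigma^2\sum_jB(U_j)\le V$ for all null configurations, then $\alpha_c\ge(1-\sigma^{-2})\lambda/2$.*

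**Remark 1 (Scope).** The results concern global minimizers under the $\ell_0$ penalty. They do not cover the other penalties or the local optima of Lloyd's algorithm. Theorems 1 and 2 leave the behavior exactly at the threshold open.

## 4 Examples

Let $K=2$. For a centered vector $X$, the two conditional means lie on a line through the origin. Thus
$$\sum_jB(X_j)=B(\langle e,X\rangle)\quad\text{for some unit vector }e.\tag{2}$$

### 4.1 A Gaussian mixture

Let $Y=\epsilon\mu+N(0,I_s)$, with a uniform random sign $\epsilon$ and $\mu\ne0$, and let the noise be Gaussian. This is the two-cluster simulation model of Raymaekers and Zamar.

Suppose that a nonempty set $S$ of signal variables is used together with $m\ge1$ noise variables. The projection in (2) has the law of $\epsilon r+N(0,1)$ with $|r|\le\|\mu_S\|$. Since $g_A$ is convex, its best two-cluster value is nondecreasing in $|r|$. The variables in $S$ alone therefore do at least as well, and $G\le V-\lambda m$. If $S$ is empty, the two-means value $2/\pi$ of $N(0,1)$ gives $G\le2/\pi-\lambda<(\mathbb E|Y^l|)^2-\lambda\le V$ for any $l$ with $\mu_l\neq0$.

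So c) holds, and $0<\alpha_c\le\lambda/2$ for every $\lambda>0$, however much the clusters overlap.

### 4.2 The effect of the noise distribution

Let $s=1$ and $Y=\pm\mu$ with equal probabilities, where $\mu^2>1+\lambda$. Then $V=\mu^2-\lambda$. By (2), $\sum_jB(X_j)$ is at most the largest eigenvalue of the covariance matrix of $X$. Hence c) holds for every noise law, and Proposition 2 applies with $\sigma^2=\mu^2-\lambda$.

| Noise (unit variance) | Critical value of $\log p$ |
|---|---|
| Gaussian | $\alpha_cn$, with $\frac\lambda2\big(1-\frac1{\mu^2-\lambda}\big)\le\alpha_c\le\frac\lambda2$ |
| Laplace | $\sqrt{2\lambda n}$ |
| Student $t_\nu$, $\nu>2$ | $(\nu/2-1)\log n$ |

## Supplementary material

Write $\mathbf Y=(Y_i)_{i\ge1}$. Almost surely, the empirical law $F_n$ of $Y_1,\dots,Y_n$ converges to $F$ weakly and in second moment. It therefore converges in the quadratic Wasserstein distance $\mathcal W_2$, and $\|y\|^2$ is uniformly integrable under $(F_n)$. We work on this event. In the growth conditions of Theorems 1 and 2, $p$ and $q$ are interchangeable.

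### A. Proof of Proposition 1

**Lemma 1.** *Let $(X_n,L_n)\to(X,L)$ in law, with $X_n$ real and $\limsup\mathbb E[X_n^21\{X_n^2>\tau\}]\le u$ for some finite $\tau,u$. Then the conditional means converge for every label $k$ with $P(L=k)>0$. The other labels together contribute at most $u+o(1)$ to $B(X_n)$. If $u$ can be taken arbitrarily small, then $B(X_n)\to B(X)$.*

*Proof.* The second moments are bounded, so $\mathbb E[X_n1\{L_n=k\}]\to\mathbb E[X1\{L=k\}]$. Let $N$ be the set of labels with limiting probability zero. By Jensen's inequality, they contribute at most $\mathbb E[X_n^21\{L_n\in N\}]\le\tau P(L_n\in N)+u+o(1)$. ∎

Let $G_n^0$ be the optimal gain using only the signal. The strong law, applied to fixed nearly optimal centers, gives $\liminf G_n^0\ge V$.

Every subsequence has a further subsequence along which the selected set $S$ of a signal-only solution is constant and the empirical law of $(Y,L)$ converges. By Lemma 1, along it $G_n^0\to\sum_{l\in S}(B(Y^l)-\lambda)\le V$. Thus
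$$G_n\ge G_n^0\to V.\tag{3}$$
The limiting conditional means on $S$ therefore form an optimal set for $F$. If such a set must have $K$ points, then all labels have positive limiting probability and all centers converge. This proves part 1.

Part 2 follows from (3), because the selected noise variables contribute at most $\max_{a\in A_n}\|a_{\rm noise}\|^2$ to $G_n$. ∎

### B. Proof of Theorem 1

We first show that every configuration of small enough rate occurs in the data. The proof adapts the second moment argument for the multivariate covering lemma (El Gamal and Kim, 2011, Chapter 8). Constraints indexed by subsets also appear in Bolthausen and Kistler (2006).

**Lemma 2.** *If a configuration has rate $R<\liminf n^{-1}\log q$ and gain $G$, then $\liminf G_n\ge G$ almost surely.*

*Proof.* By (3) we may assume $m\ge1$. Let $S=\{l:B(Y^l)>\lambda\}$. Let $A$ consist of the conditional means of $(Y,U)$ given $L$, with the signal coordinates outside $S$ set to zero. Then
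$$\mathbb Eg_A(Y,U)-\lambda(|S|+m)\ge G.\tag{4}$$

Fix $\varepsilon>0$ with $R+\varepsilon<\liminf n^{-1}\log q$. Let $h_T$ be the density of $(Y,U_T)$ with respect to $F\otimes\gamma^T$. For $\zeta\in\mathbb R^{n\times m}$, put $\ell_T(\zeta)=\prod_ih_T(Y_i,\zeta_{i,T})$ and $\ell=\ell_{\{1,\dots,m\}}$. Let $\mathcal T$ be the set of $\zeta$ such that
$$\ell_T(\zeta)\le e^{n|T|(R+\varepsilon)}\ \text{ for all }T\ne\emptyset,\qquad \frac1n\sum_ig_A(Y_i,\zeta_i)\ge\mathbb Eg_A(Y,U)-\varepsilon .$$

Take $m$ disjoint groups of $N=\lfloor q/m\rfloor$ noise columns. A choice $J$ of one column from each group gives a matrix $\zeta^J$. Define
$$Q=N^{-m}\sum_J\ell(\zeta^J)1\{\zeta^J\in\mathcal T\}.$$

Extend $\mathbf Y$ to an i.i.d. sequence with the law of $(Y,U)$. Then $\mathbb E(Q\mid\mathbf Y)$ is the conditional probability that the first $n$ rows of the $U$-part form a matrix in $\mathcal T$. By the strong law for $\log h_T$ and $g_A$, this matrix lies in $\mathcal T$ for all large $n$, almost surely. Hence $\mathbb E(Q\mid\mathbf Y)\to1$ almost surely.

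Given $\mathbf Y$, two terms of $Q$ with no common column are independent. Suppose that two terms share exactly the positions $T\neq\emptyset$. Integrating out the unshared columns bounds the conditional expectation of their product by
$$\mathbb E\big[\ell_T^2\,1\{\ell_T\le e^{n|T|(R+\varepsilon)}\}\mid\mathbf Y\big]\le e^{n|T|(R+\varepsilon)}.$$
Such pairs form a fraction at most $N^{-|T|}$ of all pairs. Therefore
$$\mathrm{Var}(Q\mid\mathbf Y)\le\sum_{T\ne\emptyset}\big(e^{n(R+\varepsilon)}/N\big)^{|T|},$$
which is summable in $n$. By Chebyshev's inequality and Borel–Cantelli, $Q>0$ for all large $n$. Some $\zeta^J$ then lies in $\mathcal T$, and (4) gives $G_n\ge G-\varepsilon$. ∎

The converse combines the conditioning argument of Csiszár (1984) with an entropy bound for selected data, as in Russo and Zou (2016). Montanari and Zhou (2022) give related entropy bounds for projection pursuit.

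**Lemma 3.** *Let $\gamma$ be sub-Gaussian and $\alpha=\limsup n^{-1}\log q<\infty$, and fix $M$. Almost surely, for all large $n$, the following holds for every labeling of the sample and every choice of $m\le M$ distinct noise columns. There is a configuration of size $m$ and rate at most $\alpha+o(1)$ whose $s+m$ values of $\sqrt B$ are within $o(1)$ of the sample values. The error terms do not depend on the labeling or the columns.*

*Proof.* By a) and a union bound, almost surely all data entries lie in $[-n,n]$ for large $n$. The *profile* of a tuple of columns and a labeling consists of $m$, the cluster sizes, and the cluster means of the $s+m$ variables rounded to multiples of $1/n$. Empty clusters are given mean zero. At most $n^C$ profiles have means in $[-n,n]$, where $C$ depends only on $K,s,M$. We consider only these.

Condition on $\mathbf Y$. Let $E_\pi$ be the event that some tuple and labeling have profile $\pi$. By Borel–Cantelli, for large $n$ only profiles with $P(E_\pi\mid\mathbf Y)\ge n^{-C-2}$ occur. We construct a configuration for each such $\pi$.

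Condition further on $E_\pi$, and take the first tuple and labeling with profile $\pi$ in a fixed order. Call the resulting matrix $\zeta$ and the labels $L_1,\dots,L_n$. By a union bound over tuples, the law of the submatrix $\zeta_T$ has density at most $n^{C+2}q^{|T|}$ with respect to $\gamma^{n\times T}$. Relative entropy with respect to a product measure is superadditive, so
$$\frac1n\sum_i\mathrm{KL}\big(\mathrm{law}(\zeta_{i,T})\,\|\,\gamma^T\big)\le\frac{|T|\log q+(C+2)\log n}{n}.\tag{5}$$

Draw $I$ uniformly and independently from $\{1,\dots,n\}$, and put $(U,L)=(\zeta_I,L_I)$. Given $I$, draw $Y$ independently of $(U,L)$ using an optimal coupling of $F_n$ and $F$. Then $Y\sim F$ and $\mathbb E\|Y-Y_I\|^2=\mathcal W_2(F_n,F)^2$.

The left side of (5) is the relative entropy of $(I,U_T)$ with respect to $\mathrm{uniform}\otimes\gamma^T$. By data processing it bounds $D_T$, which gives the claim on the rate.

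The label probabilities are the cluster proportions in $\pi$. The conditional means of $(Y_I,U)$ given $L$ are within $1/n$ of the means in $\pi$. Hence each $\sqrt B$ is within $2/n+\mathcal W_2(F_n,F)$ of its value for any sample with profile $\pi$. ∎

Next we show that a small increase in rate buys a definite increase in gain on every column.

**Lemma 4.** *Let $\gamma$ be as in Theorem 1, and let $r<\infty$ and $\varepsilon>0$. Configurations with $R\le r$ satisfy $B(U_j)\le2v(r+\log K)$. There is also $c>0$, independent of $m$, such that each of them can be modified so that the law of $(Y,L)$ is unchanged, the rate increases by at most $\varepsilon$, and every $B(U_j)$ increases by at least $c$.*

*Proof.* By the chain rule,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(U_T\mid Y,L)\,\|\,\gamma^T\big)=D_T+I(U_T;L\mid Y)\le D_T+\log K.\tag{6}$$
Let $\Lambda^*(x)=\sup_t(tx-\log\mathbb Ee^{tZ})\ge x^2/(2v)$. Every law with mean $x$ has relative entropy at least $\Lambda^*(x)$ with respect to $\gamma$. Writing $\mu_{kj}=\mathbb E(U_j\mid L=k)$, convexity and (6) give
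$$\sum_kP(L=k)\Lambda^*(\mu_{kj})\le r+\log K .$$
This proves the first claim.

Choose $k$ with $P(L=k)\ge1/K$. All $\mu_{kj}$ lie in the compact interval
$$[\mu_-,\mu_+]=\{x:\Lambda^*(x)\le K(r+\log K)\}.$$
At a finite endpoint $z$ of the support, $\Lambda^*(z)=-\log\gamma(\{z\})=\infty$. Hence for some $d>0$, both $J_+=[\mu_++d,\infty)$ and $J_-=(-\infty,\mu_--d]$ have positive $\gamma$-measure. Put $C_1=\max_\pm\log(1/\gamma(J_\pm))$.

Define $\bar U=U$ on $\{L\ne k\}$. On $\{L=k\}$, draw the $\bar U_j$ independently, from $\gamma(\cdot\mid J_+)$ if $\mu_{kj}\ge0$ and from $\gamma(\cdot\mid J_-)$ otherwise. By convexity and (6), the entropies of $(Y,\bar U)$ satisfy $\bar D_T\le D_T+\log K+|T|C_1$.

Now replace $U$ by $\bar U$ with probability $w=\min\{1,\varepsilon/(\log K+C_1)\}$, using an independent coin. By convexity, the rate increases by at most $\varepsilon$. Each $|\mu_{kj}|$ increases by at least $wd$, and the means for the other labels are unchanged. So $c=w^2d^2/K$ works. ∎

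*Parts 1–3.* Part 2 follows directly from Lemma 2.

Let $\alpha=\limsup n^{-1}\log q$, and let $\alpha'>\alpha$ be finite with $\Psi(\alpha')<\infty$. Take $c$ from Lemma 4 with $r=\alpha'$ and $\varepsilon=(\alpha'-\alpha)/2$. Fix an integer $M>\Psi(\alpha')/c$.

Suppose that $A_n$ selects $m_n\ge1$ noise variables. Apply Lemma 3 to its labeling and the first $\min(m_n,M)$ of these variables. The values of $B$ are bounded by Lemma 4, so they too are matched up to $o(1)$. Now apply the modification in Lemma 4. For large $n$, the resulting configuration has rate at most $\alpha'$, and each $B(U_j)$ exceeds its sample value by at least $c-o(1)$. These sample values are at least $\lambda$.

If $m_n\ge M$, the gain of this configuration is at least $Mc-o(1)>\Psi(\alpha')$, which is impossible. So $m_n<M$, all selected noise variables were retained, and
$$G_n+c-o(1)\le\Psi(\alpha')\qquad\text{whenever }m_n\ge1.\tag{7}$$

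If $\alpha<\alpha_c$, choose $\alpha'\in(\alpha,\alpha_c)$, so that $\Psi(\alpha')=V$. Then (3) and (7) force $m_n=0$ for all large $n$, proving part 1.

In general, (3) and (7) give $\limsup G_n\le\Psi(\alpha+)$. In the setting of part 3, Lemma 2 gives $\liminf G_n\ge\Psi(\alpha-)$. This proves part 3.

*Part 4.* If c) fails, there are null configurations of some size $m\ge1$ with gain above $V-\eta$, for every $\eta>0$. Lemma 4 then produces configurations with $G>V$ and arbitrarily small rate. So $\alpha_c=0$.

Conversely, suppose there are configurations with $G>V$ and $R\to0$. Delete the coordinates with $B(U_j)<\lambda$. This does not lower $G$ or raise $R$, and at least one coordinate remains. Fix $M>K/\lambda$ and retain the first $M$ coordinates, or all of them if there are fewer. Along a subsequence, the number $m$ retained is constant and, by Pinsker's inequality, the laws converge to a null configuration.

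Choose $a>0$ with $\mathbb Ee^{aZ^2}<\infty$. The entropy inequality gives
$$a\,\mathbb E[U_j^21\{U_j^2>\tau\}]\le R+\log\mathbb E\exp\big(aZ^21\{Z^2>\tau\}\big).$$
The last term tends to zero as $\tau\to\infty$, so all values of $B$ converge by Lemma 1. If $m=M$, the limit contradicts (1). If $m<M$, the limit has $G\ge V$, so c) fails. ∎

### C. Proofs of Theorems 2 and 3

**Lemma 5.** *Assume c) and $\log q=o(n)$. Suppose that for some $\tau<\infty$ and $u<u_c$,*
$$\limsup_n\max_{j\le q}\frac1n\sum_{i\le n}Z_{ij}^21\{Z_{ij}^2>\tau\}\le u\quad\text{almost surely.}\tag{8}$$
*Then the oracle property holds.*

*Proof.* Fix $m$ and a bounded continuous function $f$. Apply Hoeffding's inequality given $\mathbf Y$, a union bound over at most $q^m=e^{o(n)}$ tuples, and the strong law for $\mathbf Y$. This gives
$$\frac1n\sum_if(Y_i,Z_{i,J})\to\int f\,d(F\otimes\gamma^m)$$
almost surely, uniformly over tuples $J$ of $m$ distinct columns. Work on the event where (8) holds and this convergence holds for all $m$ and a countable convergence-determining class of $f$.

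Suppose that noise is selected infinitely often. Fix $M>K/(\lambda-u)$ and retain the first $M$ selected noise columns, or all of them if there are fewer. Along a subsequence, their number $m\ge1$ is constant. Along a further subsequence, the empirical law of the signal, these columns and the labels converges to a null configuration. We apply Lemma 1 in three cases.

- If $m=M$, each limiting $B(U_j)$ is at least $\lambda-u$. This contradicts (1).
- If $m<M$ and all $K$ labels have positive limiting probability, then $G_n$ converges to the gain of the limit. This is less than $V$ by c).
- If $m<M$ and some label has limiting probability zero, then $\limsup G_n\le V'_m+m(u-\lambda)\le V-m(u_c-u)<V$.

The last two cases contradict (3). ∎

*Theorem 2, sufficiency.* We have $\log q=o(n)$ because $\rho<1$. We verify (8) by the classical truncation method (see Nagaev, 1979).

By regular variation, there are $u\in(0,u_c)$ and $\varepsilon\in(0,1/3)$ such that, with $h=H(un)$,
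$$\log(nq)\le(1-3\varepsilon)h\quad\text{for large }n.$$
In particular $h\ge\log n$, and $H(x)\ge(\log x)/(1-2\varepsilon)$ for large $x$. Put
$$\theta=\frac{(1-\varepsilon)h-\log n}{un},\qquad\text{so that}\qquad\log q+2\varepsilon h\le\theta un\le h\quad\text{and}\quad\theta\to0 .$$
For $X=Z^21\{\tau<Z^2\le un\}$ we have $\mathbb Ee^{\theta X}=1+\theta I_n$, where
$$I_n=\int_0^{un}e^{\theta x}P(X>x)\,dx .$$
Choose $\delta\in(0,1)$ with $2\delta^{(1-\rho)/2}\le\varepsilon$, and split the integral at $1/\theta$ and $\delta un$.

The first part is at most $e\,\mathbb E[Z^21\{Z^2>\tau\}]$. Fix $\tau$ so that this is at most $\varepsilon u/2$.

On $[1/\theta,\delta un]$, Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $h/H(x)\le2(un/x)^{(1+\rho)/2}$ for large $n$. Hence $\theta x\le\varepsilon H(x)$. The integrand is then at most $x^{-(1-\varepsilon)/(1-2\varepsilon)}$, so the second part tends to zero.

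For $x=yun$ with $y\in[\delta,1]$, the uniform convergence theorem for regularly varying functions gives
$$\theta x-H(x)+\log n=-\varepsilon yh+(y-y^\rho)h+(1-y)\log n+o(h).$$
If $\rho=0$, the two middle terms have a nonpositive sum, since $h\ge\log n$. If $\rho>0$, then $y\le y^\rho$ and $\log n=o(h)$. In both cases the integrand is at most $n^{-1}e^{-\varepsilon\delta h/2}$ for large $n$, so the third part tends to zero.

Thus $I_n\le\varepsilon u$ for large $n$. Markov's inequality now gives
$$P\Big(\max_{j\le q}\sum_{i\le n}Z_{ij}^21\{Z_{ij}^2>\tau\}>un\Big)\le nqe^{-h}+qe^{-\theta un+\varepsilon\theta un}\le2e^{-\varepsilon h}\le2n^{-\varepsilon}.$$
This is summable along $n_r=\lceil\beta^r\rceil$ for every $\beta>1$. The maximum on the left is nondecreasing in $n$, so the upper limit in (8) is at most $\beta u$ almost surely. Letting $\beta\downarrow1$ proves (8), and Lemma 5 applies.

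*Theorem 2, breakdown.* First let $\rho=0$ and fix any $C>0$. Then $H(Cn)\sim H(u_cn)$, and $H(x)\ge\log x$ by Markov's inequality. So $nq\,P(Z^2>Cn)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. By Borel–Cantelli, for all large $n$ some entry satisfies $Z_{ij}^2>Cn$. Giving its row a cluster of its own shows that $G_n\ge C-\lambda$. Hence $G_n\to\infty$.

Now let $\rho>0$. Since $\log n=o(H(n))$, there is $u>u_c$ with $qP(Z^2>un)\ge n^2$ for large $n$. There is also $m\ge1$ with
$$V'_m+m(u-\lambda)>V .$$
For $u\le\lambda$ this follows from the definition of $u_c$, and for $u>\lambda$ any large $m$ works. We can therefore choose a set $A\subset\mathbb R^{s+m}$ of at most $K-1$ centers, using a set $S$ of signal variables, such that
$$\int g_A\,d(F\otimes\gamma^m)-\lambda|S|+m(u-\lambda)>V.$$

By Chebyshev's inequality and Borel–Cantelli, for all large $n$ at least $m$ columns satisfy $Z_{1j}^2>un$. Let $J_n$ be the first $m$ of them, or $\{1,\dots,m\}$ if there are fewer. Place $A$ on the variables $S\cup J_n$, and add the restriction of $x_1$ to these variables as a last center. For large $n$,
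$$G_n\ge\frac1n\sum_{i=2}^ng_A(Y_i,Z_{i,J_n})+mu-\lambda(|S|+m).$$

Since $J_n$ depends only on the first row, the summands are i.i.d., with finite variance and a law not depending on $n$. For such variables, the probabilities that the average deviates from its mean by a fixed amount are summable (Hsu and Robbins, 1947). The average therefore converges almost surely, and $\liminf G_n>V$. ∎

*Theorem 3.* Lemma 2 of Bai and Yin (1993) contains the following statement. If $(X_{ij})$ is an i.i.d. array with $\mathbb E|X_{11}|^{1+\kappa}<\infty$, then for every $C$,
$$\max_{j\le Cn^\kappa}\Big|\frac1n\sum_{i\le n}X_{ij}-\mathbb EX_{11}\Big|\to0\quad\text{almost surely.}$$
If $\mathbb E|Z|^{2+2\kappa}<\infty$, apply this to $X_{ij}=Z_{ij}^21\{Z_{ij}^2>\tau\}$, with $\tau$ so large that $\mathbb EX_{11}<u_c$. Lemma 5 gives the oracle property.

If the moment is infinite, then $\sum_r2^{r(1+\kappa)}P(Z^2>C2^r)=\infty$ for every $C$. The events $\{Z_{ij}^2>C2^r\}$, indexed by $r\ge1$, $2^{r-1}<i\le2^r$ and $j\le q_{2^r}$, are independent. So infinitely many of them occur almost surely. Each gives $G_{2^r}\ge C-\lambda$. Hence $\limsup G_n=\infty$, and the oracle property fails by Proposition 1. ∎

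### D. Proof of Proposition 2

**Lemma 6.** *Let $\Delta$ be a continuous function on the subspaces of $\mathbb R^m$ with $\Delta(0)=\Delta(\mathbb R^m)=0$. Suppose that for all mutually orthogonal $E_0,E_1,E_2$,*
$$\Delta(E_0\oplus E_1)+\Delta(E_0\oplus E_2)\le\Delta(E_0)+\Delta(E_0\oplus E_1\oplus E_2).\tag{9}$$
*Then there is an orthonormal basis such that $\Delta\le0$ on all its coordinate subspaces.*

*Proof.* We use induction on $m$, the case $m=1$ being trivial.

Suppose that $\Delta(E)=0$ for some $E$ with $0<\dim E<m$. Apply the induction hypothesis to $\Delta$ on $E$ and to $\Delta(E\oplus\cdot)$ on $E^\perp$, and join the two bases. For coordinate subspaces $E'\subseteq E$ and $E''\subseteq E^\perp$, (9) gives
$$\Delta(E'\oplus E'')\le\Delta(E')+\Delta(E\oplus E'')-\Delta(E)\le0 .$$

Otherwise, for each $0<j<m$, $\Delta$ has a constant nonzero sign on the connected Grassmannian of $j$-dimensional subspaces. Take any orthonormal basis. As in Han (1978), let $d_j$ be the average of $\Delta$ over its $j$-dimensional coordinate subspaces. Averaging (9) shows that $j\mapsto d_j$ is convex. Since $d_0=d_m=0$, all $d_j\le0$. All the signs are therefore negative, and this basis works. ∎

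Always $R\ge D/m$. Conversely, take a configuration with $G>V$ and $D<\infty$, and let $A$ be as in (4). Some center has a nonzero noise coordinate, since $G>V$. So $g_A(y,\cdot)$ is unbounded above. It is also Lipschitz, uniformly in $y$.

Let $h_t(y,\cdot)$ be the $\gamma^m$-density proportional to $e^{tg_A(y,\cdot)}$. The relative entropy of the law $h_t\cdot(F\otimes\gamma^m)$ is continuous in $t$ and vanishes at $t=0$. As $t\to\infty$, the mean of $g_A$ under this law tends to infinity, and by the entropy inequality so does the relative entropy. Choose $t\ge0$ at which it equals $D$.

By the Gibbs variational principle, the mean of $g_A$ under this law is at least its original mean. With nearest-center labels, (4) then shows that the gain still exceeds $V$. This justifies the restriction to such laws, and we continue with one of them.

For a subspace $E\subseteq\mathbb R^m$ with orthogonal projection $P_E$, let $D(E)$ be the relative entropy of $(Y,P_EU)$ with respect to the product of $F$ and the standard Gaussian law on $E$. Then
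$$D(E)=\mathbb E\log\int h_t\big(Y,P_EU+(I-P_E)z\big)\,\gamma^m(dz).$$
This is continuous in $E$ by dominated convergence, since $|\log h_t(y,z)|\le C(1+\|z\|)$.

The function $\Delta(E)=D(E)-(D/m)\dim E$ satisfies (9). Indeed, the right side minus the left side is the conditional mutual information $I(P_{E_1}U;P_{E_2}U\mid Y,P_{E_0}U)$. Express $U$ in the basis given by Lemma 6. This leaves $\sum_jB(U_j)$, and hence $G$, unchanged, and it makes $R=D/m$. The formula for $\alpha_c$ follows.

For the upper bound, take $m=1$, nearly optimal labels for $Y$, and an independent $U\sim N(r,1)$ with $r^2>\lambda$. Then $G>V$ and $D=r^2/2$. Let $r^2\downarrow\lambda$.

For the lower bound, we use the inequality $\mathcal W_2(\nu,\gamma^m)^2\le2\,\mathrm{KL}(\nu\|\gamma^m)$ of Talagrand (1996), conditionally on $Y$. It yields $\xi\sim\gamma^m$, independent of $Y$, with $\mathbb E\|U-\xi\|^2\le2D$. Thus $(Y,\xi,L)$ is null, and
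$$\sum_jB(U_j)\le\Big(\big(\textstyle\sum_jB(\xi_j)\big)^{1/2}+\sqrt{2D}\Big)^2\le\sigma^2\sum_jB(\xi_j)+\dfrac{2D}{1-\sigma^{-2}} .$$
The hypothesis on $\sigma$ gives $G\le V+2D/(1-\sigma^{-2})-\lambda m$. Therefore $G>V$ forces $D/m>(1-\sigma^{-2})\lambda/2$. ∎
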